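\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Flow-Level Coflow Scheduling for Minimizing the Makespan:\\
Ratio $5/2$ in Heterogeneous and $26/15$ in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large data centers carry the coflows of parallel applications over several network cores. In flow-level scheduling, each flow must use a single core, and the goal is to minimize the makespan. All flows are available at time zero, and a core may preempt the flows assigned to it. For $m$ identical cores, Chen and Chen (2023) gave a $(\frac83-\frac2{3m})$-approximation algorithm. Later work reduced the ratio to $\frac95$ for identical cores and obtained the ratio $3$ for cores of arbitrary speeds. This paper improves both results. For arbitrary speeds, we give a $\frac52$-approximation algorithm. The ratio becomes $2$ when the speeds differ by a factor of at most two, which matches the integrality gap of the linear program used. For identical cores, we give a $\frac{26}{15}$-approximation algorithm for every $m$, and the ratio becomes $\frac85$ for $m\in\{3,4\}$. Both algorithms are deterministic. They place a balanced sample of the flows by edge coloring and then place the remaining flows greedily.
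\end{abstract}

\section{Introduction}
A data-parallel job alternates between computing and exchanging data, and it cannot proceed until the last flow of an exchange has arrived. The coflow abstraction~\cite{CS} treats the flows of one exchange as a unit. Many data centers serve coflows with several non-blocking switches, called network cores, that run side by side. The cores may be identical, or they may belong to different generations and have different speeds~\cite{Weaver}.

This paper studies \emph{flow-level scheduling}. Different flows of a coflow may use different cores, but no flow may be split between cores. The objective is the makespan, which is the time at which the last coflow finishes. Chen and Chen~\cite{CC} proved the ratio $\frac83-\frac2{3m}$ for $m$ identical cores. They also adapted their algorithm to heterogeneous cores and evaluated that version by simulation. Since then, Ferreira \textit{et al.}~\cite{Ferreira} have obtained the ratio $\frac95$ for identical cores, and Chen~\cite{Chen26} has obtained the ratio $3$ for heterogeneous cores.

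A flow needs room on the same core at both of its ports. A greedy algorithm does badly when some cores are full at the input port and empty at the output port, while the other cores are in the opposite state. We limit this imbalance by placing a sample of the flows in advance. A port with much traffic receives many sampled flows, and these lie on distinct cores.

\subsection{Our Contributions}
The following results hold for every number of ports and coflows. As in~\cite{CC}, there are no release times, and preemption is allowed within a core.
\begin{itemize}
\item For cores of arbitrary speeds, we give a $\frac52$-approximation algorithm (Theorem~\ref{thm:het}). Together with a simple bound for $m\le3$, this shows that the guarantee of~\cite{CC} holds without the assumption of identical cores, and improves on it for every $m\ne4$.
\item If the fastest core is at most twice as fast as the slowest, the ratio is $2$ (Theorem~\ref{thm:het}). No smaller constant can be proved against the linear program that we use.
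\item For identical cores, we give a $\frac{26}{15}$-approximation algorithm for every $m$, and a $\frac85$-approximation algorithm for $m\in\{3,4\}$ (Theorem~\ref{thm:id}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} gives the model and three standard tools. Section~\ref{sec:het} treats heterogeneous networks, and Section~\ref{sec:id} treats identical networks. Section~\ref{sec:con} lists the remaining gaps.

\section{Related Work}\label{sec:rel}
For heterogeneous networks, Huang \textit{et al.}~\cite{Weaver} gave an $O(m)$-approximation algorithm, and Chen~\cite{Chen22} gave an $O(\log m/\log\log m)$-approximation algorithm. Chen~\cite{Chen26} later reached the ratio $3$ by iterative relaxation of an assignment linear program whose integrality gap is at least $2$. An earlier preprint~\cite{Chen23} states a ratio of $2+\epsilon$. However, its author presents the ratio in~\cite{Chen26} as the first for non-splitting scheduling that does not depend on $m$, so we take $3$ as the point of comparison.

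For identical networks, the problem is equivalent to minimum congestion routing of unsplittable flows in a Clos network with $m$ middle switches. The edge coloring method of Melen and Turner~\cite{MT} gives the ratio $2-\frac1m$. Ferreira \textit{et al.}~\cite{Ferreira} applied this method to a subset of the flows and placed the other flows greedily. They obtained the ratio $\frac95$ and proved that any ratio below $\frac32$ is $\mathcal{NP}$-hard to achieve. Our algorithm for identical cores builds directly on theirs.

The same two-phase scheme appears in weighted bipartite edge coloring, where the capacity is fixed and the number of colors is minimized. See Feige and Singh~\cite{FS}, Khan and Singh~\cite{KS}, and Gajjala and Khan~\cite{GK}. In this scheme, a postponed flow has \emph{one} port at which the first phase guarantees some load on many cores. Our sample provides such a guarantee at \emph{both} ports. The weight functions in Section~\ref{sec:id} follow the usual technique of bin packing analysis~\cite{JDUGG}.

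\section{Notation and Preliminaries}\label{sec:pre}
There are $m$ cores, each an $N\times N$ non-blocking switch. Core $h$ has speed $s_h$, where $s_1\ge\dots\ge s_m>0$. A flow $f$ has an input port, an output port, and a positive integer size $d_f$. The makespan does not depend on how the flows are grouped into coflows, so we work with the set $\mathcal F$ of all flows. It forms a bipartite multigraph on the ports. The \emph{load} of a core at a port is the total size of the flows of that port assigned to the core.

We fix one order of $\mathcal F$ by non-increasing size. The words \emph{before}, \emph{after} and \emph{prefix} refer to this order. Table~\ref{tab} collects the notation.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{||c|l||}
\hline
$m$, $s_h$ & The number of cores and the speed of core $h$.\\ \hline
$\mathcal F$, $\mathcal F_p$ & The set of all flows and the set of flows at port $p$.\\ \hline
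$d_f$ & The size of flow $f$.\\ \hline
$R$ & The sample, whose flows are called \emph{reserved}.\\ \hline
$T^*$, $\alpha$ & The optimal makespan and the target ratio.\\ \hline
\end{tabular}
\end{table}

\begin{lemma}[Gonzalez and Sahni~\cite{GS}]\label{lem:gs}
If the largest load of core $h$ at any port is $L$, then the shortest preemptive schedule of its flows has length $L/s_h$. It can be found in polynomial time.
\end{lemma}

It therefore suffices to assign flows to cores so that the loads are small.

\begin{lemma}[K\H{o}nig~\cite{Konig}]\label{lem:konig}
The edges of a bipartite multigraph of maximum degree at most $k$ can be partitioned into $k$ matchings in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:round}
Given numbers $\pi_f\in[0,1]$, one can find in polynomial time a set $R\subseteq\{f:\pi_f>0\}$ such that, for every port $p$ and every prefix $P$ of $\mathcal F_p$,
\[
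\lfloor\pi(P)\rfloor\le|R\cap P|\le\lceil\pi(P)\rceil,\qquad\text{where }\pi(P)=\sum_{f\in P}\pi_f .
\]
\end{lemma}
\begin{proof}
For an input port with flows $f_1,\dots,f_n$ in order, build a directed path from a common source through nodes $n,n-1,\dots,1$. Build the reverse structure, ending in a common sink, for each output port. Each flow $f$ becomes an arc between its two nodes and carries $\pi_f$. The path arcs then carry the values $\pi(P)$. Bound every arc by the floor and the ceiling of its value. These bounds are integral and feasible, so an integral network flow satisfies them. Let $R$ be the set of flows whose arcs carry $1$.
\end{proof}

\section{Approximation Algorithm for Heterogeneous Networks}\label{sec:het}

\subsection{Algorithm}
For a target $T$, consider the assignment linear program
\begin{equation}\label{lp}
\sum_h x_{fh}=1,\qquad \sum_{f\in\mathcal F_p}d_fx_{fh}\le s_hT,\qquad x_{fh}\ge0,\qquad x_{fh}=0\ \text{ if }d_f>s_hT ,
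\end{equation}
with constraints for all flows $f$, ports $p$ and cores $h$. It is feasible for $T=T^*$. The least feasible value $T_0$, and a solution $x$, can be found in polynomial time by searching over the breakpoints $d_f/s_h$~\cite{Chen26}. Define
\[
b_h=s_hT_0,\qquad B_i=b_1+\dots+b_i,\qquad Y_i=\frac{B_i}{2b_i},\qquad \Delta_i=i-Y_i,
\]
with $Y_0=\Delta_0=0$. The \emph{level} of a flow $f$ is the number of cores with $b_h\ge d_f$. A flow of level $i$ has $x_{fh}=0$ for all $h>i$.

We cut the cores into consecutive blocks with ends $0=q_0<q_1<\dots<q_G=m$, working backwards from $q_G$. Given $q_g>0$, let $n_g$ maximize $\Delta_i$ over $1\le i\le q_g$. Let $q_{g-1}$ be the number of cores with $b_h>\frac52b_{n_g}$. Then $q_{g-1}<n_g\le q_g$. A flow belongs to block $g$ if its level lies in $(q_{g-1},q_g]$.

Starting from $k_0=\Phi_0=0$, define
\[
k_g=\Phi_{g-1}+\lceil\Delta_{n_g}\rceil,\qquad \Phi_g=\Phi_{g-1}+k_g .
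\]
Since $\Delta_{n_g}\ge\Delta_1=\frac12$, we have $k_g>k_{g-1}$. We use two sets of cores:
\[
H=\bigcup_g\{q_{g-1}+1,\dots,q_{g-1}+k_g\},\qquad
A=\bigcup_g\{q_{g-1}+1,\dots,q_{g-1}+k_g-k_{g-1}\}.
\]
The sample is drawn from the fractional load on $A$ and is placed on the cores of $H$. Algorithm~\ref{alg:het} gives the details, with $\alpha=\frac52$.

\begin{algorithm}[h]
\caption{reserve-and-fill for heterogeneous cores}\label{alg:het}
\begin{algorithmic}[1]
\State compute $T_0$, $x$, the blocks, $A$ and $H$
\State obtain $R$ from Lemma~\ref{lem:round} with $\pi_f=\sum_{h\in A}d_fx_{fh}/b_h$\label{l:sample}
\For{each block $g$}
\State split the reserved flows of block $g$ into $k_g$ matchings\label{l:split}
\State assign the matchings to the cores $q_{g-1}+1,\dots,q_{g-1}+k_g$, one to each\label{l:host}
\EndFor
\For{each flow $f\notin R$, in order}
\State assign $f$ to any core $h$ whose load stays at most $\alpha b_h$ at both ports of $f$\label{l:fill}
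\EndFor
\end{algorithmic}
\end{algorithm}

We have $\pi_f\le1$, because $d_f\le b_h$ whenever $x_{fh}>0$. All steps take polynomial time.

\subsection{Analysis}
We first show that every block has enough cores for its matchings.

\begin{lemma}\label{lem:fit}
For every block $g$, we have $k_g\le n_g-q_{g-1}$. Consequently $\Phi_g\le q_g$.
\end{lemma}
\begin{proof}
We use induction on $g$. For $g=1$, we have $k_1=\lceil\Delta_{n_1}\rceil\le n_1$.

Let $g\ge2$, and write $n=n_g$, $q=q_{g-1}$ and $\delta=\Delta_{n_{g-1}}$. Since $b_q>\frac52b_n$,
\[
Y_n\ge\frac{B_q}{2b_n}+\frac{n-q}2\ge\frac52Y_q+\frac{n-q}2 .
\]
The choice of $n$ gives $\Delta_n\ge\delta$, that is, $n\ge Y_n+\delta$. Substituting this above gives
\begin{equation}\label{eq:Y}
Y_n-q\ge5Y_q-2q+\delta .
\end{equation}
The first $q_{g-2}$ cores satisfy $b_h>\frac52b_{n_{g-1}}\ge\frac52b_q$. Hence $2Y_q\ge q+\frac32q_{g-2}$, and \eqref{eq:Y} yields
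\[
Y_n-q\ge\delta+\frac q2+\frac{15}4q_{g-2}.
\]
We also have $\lceil\delta\rceil\le\delta+\frac q2$. This is clear for $q\ge2$, and for $q=1$ we have $\delta=\frac12$. By induction $\Phi_{g-2}\le q_{g-2}$, so
\[
\Phi_{g-1}=\lceil\delta\rceil+2\Phi_{g-2}\le Y_n-q .
\]
Therefore $\Delta_n=n-Y_n\le n-q-\Phi_{g-1}$. The right side is an integer, so it also bounds $\lceil\Delta_n\rceil$. This is the claim.
\end{proof}

Let $A_i$ and $H_i$ denote the parts of $A$ and $H$ among the first $i$ cores. For $i=q_{g-1}+j$ with $q_{g-1}<i\le q_g$, Lemma~\ref{lem:fit} gives
\begin{equation}\label{eq:AH}
|A_i|=\min\{k_g,\,k_{g-1}+j\},\qquad |H_i|=\Phi_{g-1}+\min\{k_g,\,j\}.
\end{equation}

\begin{lemma}\label{lem:count}
For every $i$, we have $2|A_i|-|H_i|\ge\Delta_i$.
\end{lemma}
\begin{proof}
Write $i=q_{g-1}+j$ as in \eqref{eq:AH}. If $|A_i|=k_g$, then
\[
2|A_i|-|H_i|\ge k_g-\Phi_{g-1}\ge\Delta_{n_g}\ge\Delta_i .
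\]
Otherwise $2|A_i|-|H_i|\ge2k_{g-1}-\Phi_{g-1}+j$. The term $2k_{g-1}-\Phi_{g-1}$ equals $0$ if $g=1$, and equals $\lceil\Delta_{n_{g-1}}\rceil$ if $g\ge2$. In both cases it is at least $\Delta_{q_{g-1}}$. Since $Y_i$ is non-decreasing in $i$, we have $\Delta_{q_{g-1}}+j\ge\Delta_i$.
\end{proof}

\begin{lemma}\label{lem:host}
Lines~\ref{l:split} and~\ref{l:host} can be carried out. Afterwards, each core $h$ has at most one flow at each port, and that flow has size at most $\frac52b_h$.
\end{lemma}
\begin{proof}
The flows of blocks $1,\dots,g$ at a port form a prefix $P$, and $x$ assigns them only to the first $q_g$ cores. By \eqref{lp}, each core of $A$ contributes at most $1$ to $\pi(P)$. Hence $\pi(P)\le|A_{q_g}|=k_g$, and Lemma~\ref{lem:round} gives $|R\cap P|\le k_g$. Lemma~\ref{lem:konig} now provides the matchings.

By Lemma~\ref{lem:fit}, a core $h$ used for block $g$ satisfies $q_{g-1}<h\le n_g$. So different blocks use different cores. A flow of block $g$ has size at most $b_{q_{g-1}+1}\le\frac52b_{n_g}\le\frac52b_h$.
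\end{proof}

The next lemma shows what the sample achieves. We state it for general $\alpha$, $A$ and $H$.

\begin{lemma}\label{lem:fill}
Let $\alpha\ge2$, and let $R$ be obtained from a set $A$ of cores as in line~\ref{l:sample}. Suppose that $R$ is assigned to cores of a set $H$, with at most one flow per port and core, and with load at most $\alpha b_h$ on each core $h$. Suppose also that
\begin{equation}\label{eq:cond}
2|A_i|-|H_i|\ge i-(\alpha-2)\frac{B_i}{b_i}\qquad\text{for all }i .
\end{equation}
Then line~\ref{l:fill} always finds a core.
\end{lemma}
\begin{proof}
Suppose that it first fails for a flow $e$ of size $w$ and level $i$. Define the \emph{reduced size} of a flow $f$ to be $\max\{d_f-w,0\}$ if $f\in R$, and $d_f$ otherwise. Reduced loads are defined accordingly and are non-negative.

Let $p$ be a port of $e$, and let $P$ be the prefix of $\mathcal F_p$ that ends with $e$. The assigned flows at $p$ are those of $P\setminus\{e\}$, together with the reserved flows after $e$. The latter have reduced size $0$. Since $1+|R\cap P|>\pi(P)$, the reduced loads of all cores at $p$ sum to
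\[
\sum_{f\in P}d_f-w\bigl(1+|R\cap P|\bigr)<\sum_{f\in P}d_f-w\,\pi(P).
\]
Put $L_h=\sum_{f\in P}d_fx_{fh}$. Then $L_h\le b_h$ for all $h$, and $L_h=0$ for $h>i$. Using $w\le b_h$ for $h\le i$, we obtain
\begin{equation}\label{eq:upper}
\sum_{f\in P}d_f-w\,\pi(P)=\sum_{h\le i,\ h\notin A}L_h+\sum_{h\in A_i}L_h\Bigl(1-\frac w{b_h}\Bigr)\le B_i-w|A_i| .
\end{equation}

On the other hand, every core $h\le i$ has load greater than $\alpha b_h-w$ at some port of $e$. Passing to the reduced load subtracts at most $w$ if $h\in H$, and nothing otherwise. Summing over $h\le i$ and applying \eqref{eq:upper} at both ports gives
\[
\alpha B_i-wi-w|H_i|<2\bigl(B_i-w|A_i|\bigr).
\]
Thus $2|A_i|-|H_i|<i-(\alpha-2)B_i/w$. Since $w\le b_i$, this contradicts \eqref{eq:cond}.
\end{proof}

These lemmas give the first main result.

\begin{theorem}\label{thm:het}
For flow-level scheduling on $m$ cores of arbitrary speeds, a schedule of makespan at most $\alpha T_0\le\alpha T^*$ can be computed in polynomial time in each of the following cases:
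\begin{enumerate}
\item[(a)] $\alpha=\frac52$;
\item[(b)] $\alpha=2$, provided that $s_1\le2s_m$;
\item[(c)] $\alpha=3-\frac2m$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gs}, it suffices to keep all loads of each core $h$ at most $\alpha b_h$.

(a) For $\alpha=\frac52$, the right side of \eqref{eq:cond} is $\Delta_i$. Lemmas~\ref{lem:count} and~\ref{lem:host} therefore verify the hypotheses of Lemma~\ref{lem:fill}.

(b) Let $A$ and $H$ both contain all cores. Then $R$ has at most $m$ flows at each port, so it splits into $m$ matchings, one for each core. Every flow has size at most $b_1\le2b_m$, and both sides of \eqref{eq:cond} equal $i$. Lemma~\ref{lem:fill} applies.

(c) The case $m=1$ is trivial. For $m\ge2$, take $R=\emptyset$. If line~\ref{l:fill} fails for a flow of size $w$ and level $i$, then $\alpha B_i-wi<2(B_i-w)$. Since $B_i\ge iw$, this gives $\alpha<3-\frac2i\le3-\frac2m$, a contradiction.
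\end{proof}

Part (c) is the list scheduling argument of~\cite{CC}, applied to flows in sorted order. The better of (a) and (c) is at most $\frac83-\frac2{3m}$, with equality only for $m=4$. The constant in (b) is the best possible against $T_0$: for $m+1$ unit flows at one port and $m$ cores of unit speed, $T_0=1+\frac1m$ and $T^*=2$.

\section{Approximation Algorithm for Identical Networks}\label{sec:id}

\subsection{Algorithm}
Now all speeds are $1$. We guess an integer $T$ and divide all sizes by $T$. If $T\ge T^*$, then the following property holds.
\begin{quote}
(P) The flows at each port can be partitioned into $m$ sets, each of total size at most $1$.
\end{quote}
A flow is \emph{large} if its size exceeds $\frac25$, \emph{medium} if its size lies in $(\frac15,\frac25]$, and \emph{small} otherwise.

We apply Lemma~\ref{lem:round} with $\pi_f=\frac12$ for medium flows and $\pi_f=0$ for all others. At each port, pair the first medium flow with the second, the third with the fourth, and so on. Then $R$ contains exactly one flow of each pair. Only the last medium flow of a port can be without a partner.

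For a set $S$ of flows and a port $p$, let $a_1\ge a_2\ge\cdots$ be the sizes of the flows of $S$ at $p$, followed by zeros. Consecutive groups of $m$ of these flows are called \emph{layers}. Define
\[
\tau_p(S)=\sum_{k\ge1}a_{km+1},\qquad \lambda_p(S)=\sum_{k\ge1}a_{km}\ \ge\ \tau_p(S).
\]
Following~\cite{MT}, replace each port by one vertex per layer and apply Lemma~\ref{lem:konig}. This assigns $S$ so that the flows of each layer lie on distinct cores. At port $p$, every core then has load at least $\lambda_p(S)$. Its flows outside the first layer have total size at most $\tau_p(S)$.

Algorithm~\ref{alg:id} uses $\alpha=\frac{26}{15}$ in general and $\alpha=\frac85$ for $m\in\{3,4\}$. The flows outside the final set $S$ are called \emph{deferred}.

\begin{algorithm}[h]
\caption{reserve-and-fill for identical cores}\label{alg:id}
\begin{algorithmic}[1]
\State $S\gets R\cup\{\text{large flows}\}$
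\For{each flow $f\notin S$, in order}
\State a port $p$ of $f$ \emph{rejects} $f$ if $\tau_p(S\cup\{f\})>\alpha-1$,
\Statex \hspace{3em}or if $f$ is small and $p$ has rejected a flow before
\State if neither port rejects $f$, add $f$ to $S$
\EndFor
\State assign $S$ so that the flows of each layer lie on distinct cores\label{l:layers}
\For{each deferred flow $f$, in order}
\State assign $f$ to any core whose load stays at most $\alpha$ at both ports of $f$\label{l:greedy}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Throughout this subsection we assume (P).

\begin{lemma}\label{lem:base}
The set $S$ always satisfies $\tau_p(S)\le\alpha-1$ at every port $p$. After line~\ref{l:layers}, all loads are at most $\alpha$. At a port that has rejected a flow, all loads exceed $\alpha-1$.
\end{lemma}
\begin{proof}
Count a large flow twice and a medium flow once. A set of total size at most $1$ has count at most $4$. So a port with $L$ large and $n$ medium flows has $2L+n\le4m$. Initially, $S$ therefore has at most $L+\lceil n/2\rceil\le2m$ flows at this port. Hence $\tau_p(S)=a_{m+1}$, which is at most $\frac12$ by (P). The rejection rule preserves $\tau_p(S)\le\alpha-1$. Every flow has size at most $1$, so the loads are at most $\alpha$.

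The first rejection at $p$, say of $f$, occurs because $\tau_p(S\cup\{f\})>\alpha-1$. Adding one flow shifts the sorted list by at most one position, so $\lambda_p(S)\ge\tau_p(S\cup\{f\})$. Later additions do not decrease $\lambda_p(S)$.
\end{proof}

Consider the moment at which line~\ref{l:greedy} treats a deferred flow $e$ of size $w\le\frac25$. Let $u$ be a port that rejected $e$, and let $v$ be the other port of $e$. A core is \emph{blocked} at a port if its load there exceeds $t=\alpha-w$. Let $\beta$ and $\gamma$ be the numbers of cores blocked at $u$ and at $v$. We must show that $\beta+\gamma<m$.

At each of the two ports, the loads sum to at most $m-w$. With Lemma~\ref{lem:base}, this gives
\begin{equation}\label{eq:beta}
\beta(1-w)+w<(2-\alpha)m .
\end{equation}
The sample gives a corresponding guarantee at $v$.

\begin{lemma}\label{lem:v}
Let $e$ be medium, and let $0<\mu\le\min\{w,\alpha-1-w\}$. Then $\gamma<m/2$, or every core has load at least $\mu$ at $v$.
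\end{lemma}
\begin{proof}
Suppose that some core has load below $\mu$ at $v$. Then $\tau_v(S)\le\lambda_v(S)<\mu$, and fewer than $m$ flows of $S$ at $v$ have size at least $w$.

Let $L$ be the number of large flows at $v$, and let $D$ be the number of deferred flows already assigned at $v$. Each of these $D$ flows is medium and comes before $e$. It therefore has a reserved partner at $v$, which also comes before $e$. Hence $L+D<m$.

A core receives less than $1+\mu\le t$ from $S$ at $v$, so every blocked core holds a deferred flow. If a blocked core holds no large flow, its deferred flows have total size greater than $t-\mu-\frac25\ge\frac35$, so there are at least two of them. Thus $2\gamma\le L+D<m$.
\end{proof}

For larger $w$, inequality \eqref{eq:beta} is too weak. The sample also strengthens the bound at $u$.

\begin{lemma}\label{lem:u}
If $\alpha=\frac{26}{15}$ and $w>\frac4{15}$, then $\beta\le m/3$.
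\end{lemma}
\begin{proof}
All flows and loads in this proof are at port $u$. Put $\xi=\min\{w,\frac13\}$ and $\theta=\frac{11}{15}-\xi$, so that $\frac25\le\theta<\frac7{15}$. Give a flow of size $y$ the weight $\varphi(y)$ defined by
\[
\begin{array}{c|cccccc}
y&(0,\frac15]&(\frac15,\xi)&[\xi,\theta]&(\theta,1-\theta)&[1-\theta,1-\xi]&(1-\xi,1]\\[2pt]\hline
\varphi(y)&0&1&2&3&4&5
\end{array}
\]
We claim that every set of weight at least $7$ has total size greater than $1$. We may lower weights until they sum to $7$. We may also merge two flows of weight $1$ into one of weight $2$, because $\frac25>\xi$. The remaining patterns are
\[
5+2,\quad4+3,\quad4+2+1,\quad3+3+1,\quad3+2+2,\quad2+2+2+1 .
\]
Their total sizes exceed $1$, $1$, $\frac7{15}+2\xi$, $2\theta+\frac15$, $\frac{11}{15}+\xi$ and $3\xi+\frac15$, respectively. Each of these numbers is at least $1$, which proves the claim. By (P), the total weight at $u$ is at most $6m$.

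We also use the following observation. Let $Z$ be a set of $z$ reserved flows that come after $e$. Every flow of $Z$ except the last has a partner before the last flow of $Z$. At most one of these partners is $e$, and the others come after $e$. So at least $z-2$ unreserved medium flows lie strictly between $e$ and the last flow of $Z$. We call them the \emph{witnesses} of $Z$.

Let $S'$ be the set $S$ at the time when $e$ was rejected. The flows of $S'$ after $e$ are reserved. Neither $S'$ nor the final set $S$ contains a small flow at $u$.

\medskip\noindent\emph{Case 1: $S'$ has at least $3m$ flows at $u$.}
Let $Z$ consist of the $z$ flows of $S'$ after $e$. The set $S'$, the flow $e$, and the witnesses of $Z$ together have weight at least
\[
2(3m-z)+z+2+(z-2)=6m .
\]
Equality must hold. Hence no flow has weight $3$ or more, and no deferred flow comes before $e$. Every load is then at most $\theta+\frac{11}{15}<t$, so $\beta=0$.

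\medskip\noindent\emph{Case 2: $S'$ has fewer than $3m$ flows at $u$.}
For the set $S'\cup\{e\}$ we have $a_{m+1}+a_{2m+1}>\frac{11}{15}$. By (P), $a_{2m+1}\le\frac13$. So $\sigma=a_{m+1}$ exceeds $\frac25$. The first $m+1$ flows are therefore large, and $a_{m+1}=\sigma$ holds for $S$ at all times.

Put $\rho=\frac{11}{15}-\sigma$. The set $S'\cup\{e\}$ has at least $2m+1$ flows of size greater than $\rho$. By Lemma~\ref{lem:base}, the set $S$ never has more than $2m$. It follows that $w>\rho$, and that the first two layers of the final set $S$ are exactly the $2m$ flows of $S'$ of size greater than $\rho$. There is no fourth layer, because $\sigma+\frac15+\frac15>\frac{11}{15}$. Thus every core holds:
\begin{itemize}
\item a \emph{first} flow, of size at least $\sigma>\max\{\frac25,\frac{11}{15}-w\}=\theta$;
\item a \emph{second} flow and possibly a \emph{third} flow of $S$, each larger than $\frac15$, with total size at most $\frac{11}{15}$;
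\item possibly some deferred flows, with sizes in $[w,\frac25]$.
\end{itemize}
Let $Z$ consist of the $z$ second flows that come after $e$. They lie in $S'$, so they are reserved. Their witnesses have size greater than $\rho$ and are not in $S'$, so they are not in $S$. They come after $e$, so they are still unassigned.

\smallskip\noindent\emph{Case 2a: $w\le\frac13$.}
Here $\xi=w$ and $t=1+\theta$. Define the score of a core as the weight of its flows, plus $1$ if its second flow is in $Z$. The second flow then contributes at least $2$, so every core has score at least $5$. We show that a blocked core has score at least $8$.
\begin{itemize}
\item With two or more deferred flows, the score is at least $9$.
\item With one deferred flow, the score is at least $7$. Equality requires a first flow smaller than $1-\theta$, a second flow of size at most $\theta$, and no third flow. The load is then below $1+\frac25\le t$.
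\item With no deferred flow, the first flow of a blocked core exceeds $t-\frac{11}{15}=1-\xi$. So the score is at least $7$. Equality requires a second flow of size at most $\theta$ and no third flow. The load is then at most $1+\theta=t$.
\end{itemize}
Adding the weights of $e$ and the witnesses gives $(5m+3\beta-z)+2+(z-2)\le6m$. Hence $\beta\le m/3$.

\smallskip\noindent\emph{Case 2b: $w>\frac13$.}
Use instead the weight $0$ for sizes below $w$, the weight $1$ for sizes in $[w,1-w]$, and the weight $2$ for larger sizes. By (P), the total weight is at most $2m$. Define scores as before, so that every core has score at least $2$. A blocked core holds a deferred flow or a first flow larger than $1-w$, so it has score at least $3$. Counting $e$ as well gives $(2m+\beta-z)+1\le2m$, that is, $z\ge\beta+1$.

The flow $e$ and the witnesses therefore have total size at least $w+(\beta-1)/5>\beta/5$. By Lemma~\ref{lem:base},
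\[
\beta t+(m-\beta)\tfrac{11}{15}+\tfrac{\beta}{5}<m .
\]
Thus $\beta(\frac65-w)<\frac4{15}m$. Since $w\le\frac25$, we obtain $\beta<m/3$.
\end{proof}

\begin{lemma}\label{lem:success}
Line~\ref{l:greedy} always finds a core if $\alpha=\frac{26}{15}$, or if $\alpha=\frac85$ and $m\in\{3,4\}$.
\end{lemma}
\begin{proof}
Let $\alpha=\frac{26}{15}$. If $e$ is small, then $\beta<m/3$ by \eqref{eq:beta}, and $\gamma<m/t\le\frac{15}{23}m<\frac23m$.

If $e$ is medium, apply Lemma~\ref{lem:v} with $\mu=\min\{w,\frac13\}$. Either $\gamma<m/2$, or $\gamma t+(m-\gamma)\mu<m$. Hence
\[
\frac\gamma m<\max\Bigl\{\frac12,\ \frac{1-\mu}{t-\mu}\Bigr\}.
\]
The last fraction increases with $w$. It equals $\frac{11}{18}$ at $w=\frac4{15}$ and $\frac23$ at $w=\frac25$. For $w\le\frac4{15}$, inequality \eqref{eq:beta} gives $\beta<\frac4{11}m$, and $\frac4{11}+\frac{11}{18}<1$. For $w>\frac4{15}$, Lemma~\ref{lem:u} gives $\beta\le m/3$. In every case $\beta+\gamma<m$.

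Now let $\alpha=\frac85$ and $m\in\{3,4\}$. If $\beta\ge2$, then \eqref{eq:beta} gives $2-w<\frac85$, which is false. So a failure requires $\gamma\ge m-1$. For $m=4$, this gives $3t+w<4$ and hence $w>\frac25$, which is impossible. For $m=3$, it gives $2t+w<3$, so $e$ is medium. Lemma~\ref{lem:v} with $\mu=\frac15$ then gives $2t+\frac15+w<3$, and again $w>\frac25$.
\end{proof}

Lemma~\ref{lem:success} gives the second main result.

\begin{theorem}\label{thm:id}
Flow-level scheduling on $m$ identical cores has a deterministic polynomial-time approximation algorithm with ratio $\frac{26}{15}$ for every $m$, and with ratio $\frac85$ for $m\in\{3,4\}$.
\end{theorem}
\begin{proof}
Call an integer $T$ successful if Algorithm~\ref{alg:id} assigns all flows with unscaled loads at most $\alpha T$. By Lemma~\ref{lem:gs}, $T^*$ is an integer in $[1,\sum_fd_f]$. By Lemmas~\ref{lem:base} and~\ref{lem:success}, every $T\ge T^*$ is successful. Binary search finds a successful $T$ such that $T=1$ or $T-1$ is unsuccessful. Then $T\le T^*$, and Lemma~\ref{lem:gs} gives a schedule of makespan at most $\alpha T^*$.
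\end{proof}

\section{Conclusion}\label{sec:con}
Placing a balanced sample of the flows before the greedy phase gives the ratio $\frac52$ for cores of arbitrary speeds and the ratio $\frac{26}{15}$ for identical cores. Neither ratio is shown to be optimal. For arbitrary speeds, the integrality gap of \eqref{lp} lies between $2$ and $\frac52$. It is exactly $2$ when the speeds are within a factor of two, and we do not know whether this restriction can be removed. For identical cores, a gap remains between the hardness bound $\frac32$ of~\cite{Ferreira} and our ratio. Release times and coflow-level scheduling are not treated here.

\end{document}
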